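\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Error Threshold for\\ Private Continual Counting of Unbounded Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrix mechanisms for differentially private continual counting when the length of the stream is unknown. Jacobsen and Fawaz gave a smooth mechanism with variance $O(\log^2t\,(\log\log t)^{1+2\alpha})$ and $O(t)$ memory, and later work reached the optimal leading constant with a doubling trick. We show that, at unit sensitivity, the optimal standard deviation at time $t$ is
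\[
\frac1\pi\Big(\log(16\,t\log t)-\frac{1+o(1)}{3(\log\log t)^2}\Big).
\]
Both the $16$ and the $3$ are best possible. Our mechanism has smooth error and uses $O(\log t\,(\log\log t)^{1+\alpha})$ memory and worst-case time per round. We also give an exact criterion. For sufficiently regular $q$, the bound $\frac1\pi(\log(16t\log t)-q(\log\log t))$ can be met at all large $t$ if and only if the differential equation $4\phi''+3q\phi=0$ has an eventually positive solution.
\end{abstract}

\section{Introduction}

In \emph{private continual counting}~\cite{CSS,DNPR}, an algorithm reads a stream of sensitive bits and publishes an estimate of the running total after each one. The standard approach under approximate differential privacy adds correlated Gaussian noise obtained from a factorization of the counting matrix~\cite{Den,FHU,HUU,Li}. When the stream length $n$ is known, the error of the best factorization is now understood up to an additive $o(1)$~\cite{HKUU}.

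A counter that may run forever must use a single infinite factorization. Jacobsen and Fawaz~\cite{JF} constructed one from Toeplitz matrices. Its variance grows smoothly and is within a factor $O((\log\log t)^{1+2\alpha})$ of optimal. Andersson et al.~\cite{AAJKW} showed that Toeplitz matrices must lose an unbounded factor, and that a tuned doubling trick has standard deviation $(1+o(1))\log(t)/\pi$. The leading term is therefore the same with or without knowledge of $n$, and the cost of an unknown horizon lies in the terms that follow it.

We determine those terms. Our main contribution is a factorization that is \textbf{unbounded} and \textbf{smooth}, runs in \textbf{polylogarithmic memory}, and has the \textbf{optimal additive constant} and the optimal first vanishing term. Past that term there is no single best error curve. We characterize the achievable curves by the oscillation of a linear differential equation.

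\section{Background and Related Work}

\subsection{Background}

\paragraph{Continual Counting.} At time $t$ the algorithm receives $x_t\in\{0,1\}$ and estimates $(Mx)_t=\sum_{s\le t}x_s$. Here $M$ is the infinite lower-triangular all-ones matrix.

\paragraph{Differential Privacy under Continual Observation.} A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(x)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in S)+\delta$ whenever $x,x'$ differ in one position and $S$ depends on finitely many outputs. Suppose $M=LR$ and every column of $R$ has norm at most $1$. For $\varepsilon,\delta\in(0,1)$ and standard Gaussian $z$, the \emph{matrix mechanism} $Mx+C_{\varepsilon,\delta}Lz$ with $C_{\varepsilon,\delta}=\sqrt{2\log(1.25/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP~\cite{DR,Li}. This remains true for adaptively chosen inputs~\cite{Den}. We therefore measure the \emph{error at time $t$} by $\|L_t\|$, the Euclidean norm of row $t$ of $L$. As in~\cite{JF}, the error is \emph{smooth} if it is given by a smooth function of $t$.

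\subsection{Related Works}

For a known horizon, the square-root factorization~\cite{FHU,HUU} has error $\log(n)/\pi+O(1)$, which matches lower bounds based on the nuclear norm~\cite{Mat,MNT}. Henzinger, Kalinin, Upadhyay and Upadhyay~\cite{HKUU}, sharpening~\cite{HKU}, proved that the optimum is
\begin{equation}\label{eq:known}
\tfrac1\pi\big(\log n+\gamma_{\rm E}+\log(16/\pi)\big)+o(1),
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant. Dvijotham et al.~\cite{Dvi} obtained error $\log(n)/\pi+O(1)$ in $O(\log^2n)$ memory by rational approximation of the square root.

For unbounded streams, Chan et al.~\cite{CSS} introduced the doubling trick. The statement we improve is Theorem 1 of Jacobsen and Fawaz~\cite{JF}. The closest later work is that of Andersson, Arkhipov, Jacobsen, Kalinin and Wurzinger~\cite{AAJKW}, who report that Park independently obtained the two results mentioned in the introduction. If the block totals in their doubling construction are counted with logarithmic error, their inequality (26) gives error $\log(t)/\pi+O(\log\log t)$. Their Toeplitz lower bound shows that our factors cannot be Toeplitz. Table~\ref{tab} compares the mechanisms.

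Several of our tools are borrowed. Deriving a factorization from the square root of a weighted Gram matrix is standard semidefinite duality, used for private prefix sums in~\cite{Den}. Testing against a fixed polar factor appears in the lower bound of~\cite{HKUU}. Saving memory through a rational approximation of the square root is the idea of~\cite{Dvi}. Our gluing step is a discrete form of the IMS localization formula~\cite{Sim}. The Liouville--Green expansion, the Riccati substitution and the oscillation criteria we use are classical~\cite{Har,Hil}.

\begin{table}[t]
\caption{Comparison of matrix mechanisms at unit sensitivity.}\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Mechanism & $\pi\times$ error & Space & Unbounded\\
\midrule
Known horizon~\cite{HKUU} & $\log n+\gamma_{\rm E}+\log(16/\pi)+o(1)$ & $\mathrm{poly}(n)$ & No\\
Logarithmic Toeplitz~\cite{JF} & $O(\log t\,(\log\log t)^{1/2+\alpha})$ & $O(t)$ & Yes\\
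Tuned doubling~\cite{AAJKW} & $\log t+O(\log\log t)$ & $O(t)$ & Yes\\
\midrule
\textbf{Algorithm~\ref{alg}} (optimal) & $\log(16t\log t)-\frac{1+o(1)}{3(\log\log t)^2}$ & $O(\log t\,(\log\log t)^{1+\alpha})$ & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Results}

\subsection{Preliminaries and Notation}

Logarithms are natural. We write
\[
\ell_t=\log(16t\log t),\qquad u_t=\log\log t,\qquad h_t=u_t-u_{t-1},\qquad \omega(u)=(u\log u)^{-2},\qquad\omega_t=\omega(u_t).
\]
The steps $h_t$ decrease, and $\log(16/h_t)=\ell_t+O(1/t)$. We write $[A]_n$ for the leading $n\times n$ block of $A$, and $\|A\|_{1\to2}$ for its largest column norm. A semidefinite inequality between infinite matrices is meant on every finite principal submatrix. Real arithmetic, elementary functions and Gaussian samples have unit cost.

Let $m_s$ be column $s$ of $M$. Call a covariance matrix $\Gamma$ \emph{private} if $m_sm_s^\top\preceq\Gamma$ for all $s$. Deleting the first $\tau$ rows and columns of $M$ leaves $M$. So if the inequality holds for all $s>\tau$, the \emph{shifted} covariance $(\Gamma_{s+\tau,t+\tau})_{s,t\ge1}$ is private. This lets us index our constructions by $t\ge t_0$ for a large constant $t_0$.

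\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there are constants $C,\tau$ and infinite lower-triangular matrices $L,R$ with the following properties.
\begin{itemize}
\item \textbf{Joint Validity}: $[L]_n[R]_n=[M]_n$ for all $n$.
\item \textbf{Bounded Sensitivity}: $\|[R]_n\|_{1\to2}\le1$ for all $n$.
\item \textbf{Optimal Smooth Error}: $\|L_t\|=\Lambda(t+\tau)/\pi$ for all $t\ge1$, where
\[
\Lambda(t)=\log(16t\log t)-\frac1{3(\log\log t)^2}+\frac{C}{(\log\log t)^2(\log\log\log t)^2}.
\]
\item \textbf{Computability}: Let $d_t=\log t\,(\log\log t)^{1+\alpha}$. A streaming algorithm samples the Gaussian sequence $Lz$ with $O(d_t)$ memory and worst-case time at step $t$. For a given input stream $z$, the value $(Lz)_t$ can be computed with $O(d_t^2)$ memory and time.
\end{itemize}
\end{theorem}

\begin{corollary}
For $\varepsilon,\delta\in(0,1)$, Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP on unbounded streams. Its noise in round $t$ is Gaussian with standard deviation $C_{\varepsilon,\delta}\Lambda(t+\tau)/\pi$.
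\end{corollary}

To state the converse, call a function $q$ \emph{achievable} if some factorization $M=LR$ through a Hilbert space has all columns of $R$ of norm at most $1$ and
\[
\pi\|L_t\|\le\log(16t\log t)-q(\log\log t)\qquad\text{for all large }t.
\]
The factors need not be triangular or computable.

\begin{theorem}\label{thm:crit}
Let $q$ be $C^1$ on a half-line. Assume that $u^2q(u)$ has a finite limit as $u\to\infty$ and that $q'(u)=O(u^{-3})$. Then $q$ is achievable if and only if
\begin{equation}\label{eq:ode}
\tfrac43\phi''+q\phi=0
\end{equation}
has an eventually positive solution. In that case $L$ and $R$ may be taken lower-triangular.
\end{theorem}

\begin{corollary}\label{cor:euler}
The function $c/(3u^2)$ is achievable if and only if $c\le1$. The same holds, for each $k\ge1$, for
\[
\frac13\Big(\frac1{u^2}+\frac1{(u\log u)^2}+\dots+\frac{c}{(u\log u\cdots\log^{\circ k}u)^2}\Big),
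\]
where the sum has $k+1$ terms and only the last carries $c$. In particular, no factorization satisfies the first three properties of Theorem~\ref{thm:main} with $C<-1/3$.
\end{corollary}

Thus the minimum of $\limsup_t(\pi\|L_t\|-\log t-\log\log t)$ over all unit-sensitivity factorizations is $\log16$. Compared with~\eqref{eq:known}, an unknown horizon costs an additive $(\log\log t+\log\pi-\gamma_{\rm E})/\pi+o(1)$.

\subsection{Technical Overview}

Every choice of weights on the rows and columns of $M$ gives a noise covariance, which is an integral of covariances of Gaussian Markov chains. Its variances and sensitivities are integrals of continued fractions. The natural clock is $u=\log\log t$, since the error grows by a constant factor per unit of $u$. On this clock the continued fractions are nearly stationary, and the stationary approximation gives $\log(16/h_t)$.

We are still free to multiply the weights by a slowly varying density $\phi(u)^2$. We show that this changes the error by $\frac4{3\pi}\phi''/\phi$. The choice $\phi=\sqrt u$ gives the negative term in Theorem~\ref{thm:main}. Conversely, duality shows that every achievable $q$ obeys a Hardy inequality with the same constant $\frac43$.

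For the algorithm we replace the integral by a finite sum of chains. The sum must become finer as $t$ grows. We pass from one sum to the next gradually, which costs only $O(\omega_t)$.

\begin{algorithm}[t]
\caption{Markov Chain Matrix Method (quantities are defined in Section~\ref{sec:proof})}\label{alg}
\begin{algorithmic}
\For{$t=\tau+1,\tau+2,\dots$}
\State Receive $x_{t-\tau}$ and update the running total $S$
\For{each of the at most two windows $I_j$ containing $t$}
\State Advance the sampler of Lemma~\ref{lem:sampler} to obtain $\xi^{(j)}_t$ and its variance
\EndFor
\State Set $\xi_t\gets\pi^{-1/2}f_t\sum_j\chi_{t,j}\,\xi_t^{(j)}$
\State Add a fresh Gaussian to $\xi_t$ to bring its variance up to $\Lambda(t)^2/\pi^2$
\State Output $S+C_{\varepsilon,\delta}\,\xi_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first describe a family of covariances, then give the construction, and then verify the four properties.

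\paragraph{Weighted Covariances.}
Fix positive weights $(a_t,b_t)_{t\ge t_0}$, and for now restrict all indices to $[t_0,N]$. Put $A=\diag(a)$, $B=\diag(b)$ and $W=A^{1/2}MB^{1/2}$. For $\lambda\ge0$, let $G^N_\lambda$ be the inverse of the matrix of the quadratic form
\[
\mathcal E_\lambda(v)=\sum_{t=t_0}^N\Big(\frac{(v_t-v_{t-1})^2}{b_t}+\lambda^2a_tv_t^2\Big),\qquad v_{t_0-1}=0.
\]
Thus $G^N_\lambda=A^{-1/2}((WW^\top)^{-1}+\lambda^2)^{-1}A^{-1/2}$. Since $\frac2\pi\int_0^\infty(s^2+\lambda^2)^{-1}d\lambda=1/s$, we have
\begin{align}
\Sigma^N&:=\frac2\pi\int_0^\infty G^N_\lambda\,d\lambda=A^{-1/2}(WW^\top)^{1/2}A^{-1/2},\label{eq:Sigma}\\
H^N&:=M^\top(\Sigma^N)^{-1}M=B^{-1/2}(W^\top W)^{1/2}B^{-1/2}=\frac2\pi\int_0^\infty(M^{-1}A^{-1}M^{-\top}+\lambda^2B)^{-1}d\lambda.\label{eq:H}
\end{align}
For $\lambda>0$ define $Z_{t_0}=b_{t_0}$, $Y_N=\lambda^2a_N$ and
\[
Z_t=b_t+\frac1{\lambda^2a_{t-1}+1/Z_{t-1}},\qquad Y_t=\lambda^2a_t+\frac1{b_{t+1}+1/Y_{t+1}}.
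\]
Let $I=[t_1,t_2]$. Minimize $\mathcal E_\lambda$ over the coordinates outside $I$, one at a time, using $\min_y[(v-y)^2/b+y^2/b']=v^2/(b+b')$. This shows that the inverse of the submatrix $G_\lambda^N|_I$ has quadratic form
\begin{equation}\label{eq:schur}
\frac{v_{t_1}^2}{Z_{t_1}}+\sum_{t_1<t\le t_2}\frac{(v_t-v_{t-1})^2}{b_t}+\sum_{t_1\le t<t_2}\lambda^2a_tv_t^2+Y_{t_2}v_{t_2}^2.
\end{equation}
In particular $G_\lambda^N(t,t)=(Y_t+1/Z_t)^{-1}$. The matrix inverted under the integral in~\eqref{eq:H} has form $\sum_t[(v_t-v_{t+1})^2/a_t+\lambda^2b_tv_t^2]$ with $v_{N+1}=0$. The same elimination shows that its inverse has diagonal entries $\lambda^{-2}(Z_t+1/Y_t)^{-1}$.

As $N\to\infty$, $Z_t$ is unchanged and $Y_t$ increases to a finite limit, which we again call $Y_t$. By~\eqref{eq:schur}, $G^N_\lambda$ decreases to a limit $G_\lambda$. Hence $\Sigma^N\to\Sigma=\frac2\pi\int G_\lambda\,d\lambda$, and $H^N_{ss}$ increases to a limit $H_s$. Cauchy--Schwarz gives $m_sm_s^\top\preceq H^N_{ss}\Sigma^N$, so
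\begin{equation}\label{eq:priv}
m_sm_s^\top\preceq H_s\Sigma .
\end{equation}

We normalize by setting $p_t=\sqrt{a_tb_t}$, $\zeta_t=\sqrt{b_t/a_t}$, $r_t=\zeta_t/\zeta_{t-1}$, $\nu_t=\lambda p_t$, $P_t=\lambda Z_t/\zeta_t$ and $Q_t=\zeta_tY_t/\lambda$. We will specify weights through $(p,\zeta)$. In these terms
\begin{gather}
P_t=\nu_t+\frac{1/r_t}{\nu_{t-1}+1/P_{t-1}},\qquad Q_t=\nu_t+\frac{1/r_{t+1}}{\nu_{t+1}+1/Q_{t+1}},\label{eq:rec}\\
G_\lambda(t,t)=\frac{\zeta_t}{\lambda(Q_t+1/P_t)},\qquad H_t=\frac2{\pi\zeta_t}\int_0^\infty\frac{d\lambda}{\lambda(P_t+1/Q_t)}.\label{eq:diag}
\end{gather}

\paragraph{Slowly Varying Weights.}
A \emph{shape} is a positive $C^3$ function $\phi(u)$ such that $\beta=2\phi'/\phi$ satisfies $\beta^{(j)}=O(u^{-1-j})$ for $j=0,1,2$. Weights are \emph{regular with shape $\phi$} if $p_t=\frac12\phi(u_t)^2\eta_t$, where
\[
\eta_t=h_t(1+O(u_t^{-2})),\qquad \eta_t/\eta_{t-1}=1+O(1/t),\qquad r_t=1+\eta_t(1+O(u_t^{-3})).
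\]
For fixed $\lambda$, define the following functions of $u$:
\begin{gather*}
\mu=\lambda\phi^2,\qquad \theta=\arsinh(1/\mu),\qquad T=\tanh\theta=(1+\mu^2)^{-1/2},\\
\theta_1=\beta T^2,\qquad \theta_2=-\beta'T^3+\beta^2(2T^3-\tfrac52T^5),\qquad U_\pm=\theta\pm\theta_1+\theta_2,\qquad w_\pm=e^{-U_\pm}.
\end{gather*}
In a formula about time $t$, functions of $u$ are evaluated at $u_t$. Put
\[
\hat P_t=\tfrac{\nu_t}2+\sqrt{w_+^2+\nu_t^2/4},\qquad \hat Q_t=\tfrac{\nu_t}2+\sqrt{w_-^2+\nu_t^2/4},\qquad E_t=u_t^{-3}T^{1/2}.
\]
The next lemma, proved in Appendix~\ref{app}, is used for both theorems.

\begin{lemma}\label{lem:key}
For regular weights the following hold for all large $t$, uniformly in $\lambda>0$.
\begin{enumerate}
\item[(a)] $\hat P$ and $\hat Q$ satisfy~\eqref{eq:rec} with each leading term $\nu_t$ replaced by $\nu_t(1+O(E_t))$.
\item[(b)] $P_t/\hat P_t$ and $Q_t/\hat Q_t$ are $1+O(E_t)$. Also $\lambda G^N_\lambda(t,t)=O(\zeta_t\mu T)$, uniformly in $N\ge t$.
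\item[(c)] Up to factors $1+O(\sqrt{\eta_t})$, the pair $(\hat P_t,\hat Q_t)$ equals $(w_+,w_-)$ if $\nu_t\le\sqrt{\eta_t}$, and equals $(F,F)$ otherwise, where $F=\nu_t/2+\sqrt{1+\nu_t^2/4}$. In the second case $\theta=O(\sqrt{\eta_t})$.
\item[(d)] The variance and sensitivity satisfy
\[
\frac{\pi\Sigma_{tt}}{\zeta_t}=\log\frac{16}{\eta_t}-\beta+\frac{4\phi''}{3\phi}+O(u_t^{-3}),\qquad
\pi\zeta_tH_t=\log\frac{16}{\eta_t}+\beta+\frac{4\phi''}{3\phi}+O(u_t^{-3}).
\]
\end{enumerate}
\end{lemma}

To check regularity we will use the following fact. If $y_t=\ell_t+g(u_t)$ with $g$ and $g'$ bounded, then
\begin{equation}\label{eq:incr}
\frac{y_t}{y_{t-1}}=1+\frac{1/t+O(h_t)}{\log t+O(u_t)}=1+h_t(1+O(u_t^{-3})).
\end{equation}

\paragraph{The Construction.}
We may assume $\alpha\le1/4$. Let $\rho_t=2\log\log u_t/\log(1+\alpha)$. For $j\in\mathbb Z$ put $\chi_{t,j}=\cos(\frac\pi2(\rho_t-j))$ if $|\rho_t-j|<1$, and $\chi_{t,j}=0$ otherwise. The vector $\chi_t$ has unit norm and at most two nonzero entries. Since $\|\chi_t-\chi_{t-1}\|\le\frac\pi2|\rho_t-\rho_{t-1}|$, there is a constant $C_\alpha$ with
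\begin{equation}\label{eq:chi}
0\le1-\langle\chi_t,\chi_{t-1}\rangle\le C_\alpha h_t^2\omega_t.
\end{equation}
Let $K=6C_\alpha$ and take $t_0$ large. Set $f_{t_0-1}=1$ and
\[
f_t=f_{t-1}(1+Kh_t\omega_t),\qquad y_t=\ell_t+\frac1{u_t}-\frac1{3u_t^2}+\omega_t,\qquad p_t=\frac{u_th_t}2,\qquad\zeta_t=\frac{y_t}{f_t^2}.
\]
By~\eqref{eq:incr}, these weights are regular with $\eta_t=h_t(1-2K\omega_t)$ and $\phi^2=u/(1-2K\omega)\ge1$. Here $\beta=1/u+O(u^{-3})$ and $\frac43\phi''/\phi=-1/(3u^2)+O(u^{-3})$. For the rest of this section $\Sigma$ and $G_\lambda$ refer to these weights. We prove the next lemma under Computability.

\begin{lemma}\label{lem:sampler}
Let $X$ be large, and let $I$ be an interval on which $X\le u_t\le X^{1+\alpha}$. There is a centered Gaussian process on $I$ whose covariance satisfies
\[
\hat\Sigma\succeq\Sigma|_I,\qquad\hat\Sigma_{tt}\le\Sigma_{tt}+O(\zeta_tX^{-3}\log X).
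\]
At time $t$ it is a sum of fresh noise and $O(X^{1+\alpha}\log t)$ independent scalar Gaussian Markov chains, each updated in constant time.
\end{lemma}

On the window $I_j=\{t>\tau:\chi_{t,j}\ne0\}$ we have $X_j\le u_t\le X_j^{1+\alpha}$, where $\log X_j=(1+\alpha)^{(j-1)/2}$. For large $\tau\ge t_0$, the lemma gives a process $\xi^{(j)}$ on each nonempty window. Take these processes independent, and let $\Gamma$ be the covariance of
\[
\xi_t=\pi^{-1/2}f_t\sum_j\chi_{t,j}\,\xi_t^{(j)},\qquad t>\tau.
\]
We show below that $m_sm_s^\top\preceq\Gamma$ for $s>\tau$ and that $\Gamma_{tt}\le\Lambda(t)^2/\pi^2$. Add independent noise to make the second inequality an equality, and shift by $\tau$. The result is a private covariance $\Gamma^*$.

\paragraph{Joint Validity.}
The columns of $[M]_n$ span $\mathbb R^n$, so every leading block of a private covariance is positive definite. Let $L$ be the Cholesky factor of $\Gamma^*$ and put $R=L^{-1}M$. Both are lower-triangular, so $[L]_n[R]_n=[M]_n$. Also $\|L_t\|^2=\Gamma^*_{tt}$.

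\paragraph{Bounded Sensitivity.}
Column $s$ of $[R]_n$ has squared norm $m_s^\top[\Gamma^*]_n^{-1}m_s$, which is at most $1$ when $\Gamma^*$ is private. To prove privacy we compare with a second set of weights,
\[
a_t^\sharp=a_t/f_t^2,\qquad b_t^\sharp=b_tf_tf_{t-1}.
\]
Both $p_t^\sharp/p_t$ and $\zeta_t^\sharp/y_t$ equal $(1+Kh_t\omega_t)^{-1/2}$. This factor is $1+O(h_t)$ and changes by $O(h_t/t)$ per step. So the new weights are regular with shape $\sqrt u$ and $\eta_t^\sharp=h_t(1+O(h_t))$. Lemma~\ref{lem:key}(d) gives
\begin{equation}\label{eq:Hsharp}
\pi H_s^\sharp=\frac{y_s-\omega_s+O(u_s^{-3})}{y_s(1+O(h_s))}\le1\qquad\text{for all large }s.
\end{equation}

Fix $N$ and a vector $v$. Put $c_t=\chi_t/f_t$ and $v^{(j)}_t=c_{t,j}v_t$. We claim that
\begin{equation}\label{eq:ims}
\sum_j\mathcal E_\lambda(v^{(j)})\le\mathcal E^\sharp_\lambda(v).
\end{equation}
The terms containing $\lambda^2$ agree. For the others, use
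\[
\|c_tv_t-c_{t-1}v_{t-1}\|^2=\langle c_t,c_{t-1}\rangle(v_t-v_{t-1})^2+\langle c_t,c_t-c_{t-1}\rangle v_t^2+\langle c_{t-1},c_{t-1}-c_t\rangle v_{t-1}^2.
\]
Since $\langle c_t,c_{t-1}\rangle/b_t\le1/b_t^\sharp$, it suffices to show that the remaining coefficient of each $v_t^2$ is nonpositive. By~\eqref{eq:chi},
\[
f_t^2\langle c_t,c_t-c_{t-1}\rangle\le h_t\omega_t(-K+2C_\alpha h_t)<0,\qquad
f_t^2\langle c_t,c_t-c_{t+1}\rangle\le h_{t+1}\omega_t(K+C_\alpha h_t).
\]
The first bound settles $t=N$. For $t<N$, the identity $b_t/h_t=u_t\zeta_t/2$ gives $h_{t+1}/b_{t+1}\le(1-h_t/2)h_t/b_t$. The coefficient of $v_t^2$ is therefore at most
\[
\frac{h_t\omega_t}{f_t^2b_t}\Big(-K+2C_\alpha h_t+(K+C_\alpha h_t)(1-h_t/2)\Big)\le\frac{h_t^2\omega_t}{f_t^2b_t}\Big(3C_\alpha-\frac K2\Big)=0.
\]
This proves~\eqref{eq:ims}.

Let $D_j=\diag(f_t\chi_{t,j})$, so that $\sum_jD_jv^{(j)}=v$. For every vector $k$,
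\[
2k^\top v-\mathcal E_\lambda^\sharp(v)\le\sum_j\big(2(D_jk)^\top v^{(j)}-\mathcal E_\lambda(v^{(j)})\big)\le\sum_jk^\top D_jG^N_\lambda D_jk.
\]
The maximum of the left side over $v$ is $k^\top G_\lambda^{\sharp,N}k$. Integrating over $\lambda$ and letting $N\to\infty$ gives $\Sigma^\sharp\preceq\sum_jD_j\Sigma D_j$. By Lemma~\ref{lem:sampler}, \eqref{eq:priv} and~\eqref{eq:Hsharp}, on the indices above $\tau$ we obtain $\Gamma\succeq\Sigma^\sharp/\pi\succeq m_sm_s^\top$ for every $s>\tau$.

\paragraph{Optimal Smooth Error.}
On $I_j$ we have $X_j^{-3}\log X_j\le u_t^{-12/5}\log u_t=O(\omega_t)$. Also $\log(16/\eta_t)=\ell_t+O(\omega_t)$. Lemmas~\ref{lem:key}(d) and~\ref{lem:sampler} give
\[
\pi^2\Gamma_{tt}\le\Big(\ell_t+\frac1{u_t}-\frac1{3u_t^2}+\omega_t\Big)\Big(\ell_t-\frac1{u_t}-\frac1{3u_t^2}+O(\omega_t)\Big).
\]
By the AM--GM inequality, the right side is at most $\Lambda(t)^2$ for a suitable $C$.

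\paragraph{Computability.}
We prove Lemma~\ref{lem:sampler} by approximating each $G_\lambda$ and then discretizing the integral over $\lambda$. Write $I=[t_1,t_2]$ and $\bar E_\lambda=X^{-3}\min(1,\lambda^{-1/2})$. Since $\phi\ge1$, we have $E_t\le\bar E_\lambda$ on $I$.

Fix $\lambda$ and put $\hat Z_t=\zeta_t\hat P_t/\lambda$ and $\hat Y_t=\lambda\hat Q_t/\zeta_t$. Let $k_{t_1}=1/\hat Z_{t_1}$ and $k_t=1/b_t$ for $t>t_1$, and then reset $k_t$ to $0$ whenever $\lambda>t^2$. With independent standard Gaussians $z_t^\lambda$, run the chain
\[
V_{t_1-1}=0,\qquad V_t=\frac{k_t}{k_t+\hat Y_t}V_{t-1}+\frac{z_t^\lambda}{(k_t+\hat Y_t)^{1/2}}.
\]
Let $\hat G_\lambda$ be its covariance. With $v_{t_1-1}=0$, the quadratic form of $\hat G_\lambda^{-1}$ is
\[
\sum_{t\in I}\Big(k_t(v_t-v_{t-1})^2+\hat Y_tv_t^2-\frac{k_t\hat Y_t}{k_t+\hat Y_t}v_{t-1}^2\Big).
\]
Without the resets, this is~\eqref{eq:schur} with each coefficient multiplied by $1+O(\bar E_\lambda)$. Indeed, Lemma~\ref{lem:key}(a) applies to the coefficients $\lambda^2a_t$, and Lemma~\ref{lem:key}(b) to the two boundary terms.

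A reset at $t$ changes the form by $O((v_t^2+v_{t-1}^2)/b_t)$. For $\lambda>t^2$ we have
\[
\frac1{\lambda^2a_tb_t}=\nu_t^{-2}=O\Big(\frac{\log^2t}{t\sqrt\lambda}\Big)=O(\bar E_\lambda).
\]
Since~\eqref{eq:schur} is at least $\sum_{t\in I}\lambda^2a_tv_t^2$, the resets together change it by a relative $O(\bar E_\lambda)$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:equiv}
(1+C_1\bar E_\lambda)^{-1}G_\lambda|_I\preceq\hat G_\lambda\preceq(1+C_1\bar E_\lambda)G_\lambda|_I.
\end{equation}

Now let $\Delta=X^{-1-\alpha}$, $\lambda_i=e^{i\Delta}$ and $g_i=\frac2\pi\Delta\lambda_i$ for $i\in\mathbb Z$. The Fourier transform of $\sech$ at frequency $y$ is $\pi\sech(\pi y/2)$. Poisson summation therefore gives, uniformly in $s>0$,
\[
\sum_i\frac{g_i}{s^2+\lambda_i^2}=\frac\Delta{\pi s}\sum_i\sech(i\Delta-\log s)=\frac{1+O(e^{-\pi^2/\Delta})}s.
\]
Apply this to the eigenvalues in~\eqref{eq:Sigma} and let $N\to\infty$. We get $\Sigma\preceq\varrho\sum_ig_iG_{\lambda_i}\preceq\varrho^2\Sigma$ for some $\varrho=1+O(e^{-\pi^2/\Delta})$. Our process is built from three kinds of independent parts.
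\begin{enumerate}
\item The nodes $\lambda_i<X^{-5}$ have $\sum\varrho g_i\le3X^{-5}$, and $G_{\lambda_i}\preceq G_0=MBM^\top$. We cover them with one random walk of covariance $3X^{-5}G_0$. Since $b_s=O(u_s(\zeta_s-\zeta_{s-1}))$, its variance is $O(X^{-5}u_t\zeta_t)=O(\zeta_tX^{-3})$.
\item For each node $\lambda_i\ge X^{-5}$ we use the chain above, scaled to have covariance $\varrho g_i(1+C_1\bar E_{\lambda_i})\hat G_{\lambda_i}$.
\item If $\lambda_i>(t+1)^2$, then $k_t=k_{t+1}=0$, so the value of chain $i$ at time $t$ is independent of all other values. Since $\hat Y_t\ge\lambda^2a_t$, these values have total variance at most $3/(t^2a_t)=O(\zeta_t\log t/t)$. We replace their sum by one fresh Gaussian of variance $3/(t^2a_t)$.
\end{enumerate}
By~\eqref{eq:equiv}, the resulting covariance dominates $\Sigma|_I$. Its variance exceeds $\Sigma_{tt}$ by at most the sum of four terms. Two are the variances in items 1 and 3. The third is $(\varrho^2-1)\Sigma_{tt}=O(\zeta_te^{(1-\pi^2)u_t})$. The fourth, by Lemma~\ref{lem:key}(b), is
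\[
O\Big(\sum_ig_i\bar E_{\lambda_i}G_{\lambda_i}(t,t)\Big)=O\Big(\zeta_tX^{-3}\Delta\sum_i\min(u_t\lambda_i,1,\lambda_i^{-1/2})\Big)=O(\zeta_tX^{-3}\log X).
\]
At time $t$ we store the walk and the $O(\Delta^{-1}\log t)$ chains with $X^{-5}\le\lambda_i\le(t+1)^2$. Given the running values of $f_t$ and $\sum_{s\le t}b_s$, all coefficients are elementary expressions. This proves Lemma~\ref{lem:sampler}.

At most two windows are active at once, and $X_j\le u_t$. The variance of each chain is updated along with its value. So Algorithm~\ref{alg} uses $O(d_t)$ memory and time per step.

Finally, the noise is a linear function of a state of dimension $O(d_t)$ with diagonal transition matrix, plus independent noise. The Kalman filter computes its conditional mean and standard deviation given all earlier noise values, in $O(d_t^2)$ memory and time. Output that mean plus $z_t$ times that standard deviation. This is a lower-triangular map of $z$ with positive diagonal and covariance $\Gamma^*$. It equals $L$ by uniqueness of the Cholesky factor. \qed

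\section{Optimality and Extensions}

We now prove Theorem~\ref{thm:crit} and Corollary~\ref{cor:euler}, and then describe a cheaper variant of Algorithm~\ref{alg}.

\paragraph{From positive solutions to factorizations.}
The error terms in Lemma~\ref{lem:key} require some slack, which the next lemma supplies.

\begin{lemma}\label{lem:slack}
Let $q$ satisfy the hypotheses of Theorem~\ref{thm:crit}. If~\eqref{eq:ode} has an eventually positive solution, then some shape $\phi$ satisfies $\frac43\phi''/\phi+q\le-u^{-5/2}$ for all large $u$.
\end{lemma}

\begin{proof}
Let a dot denote differentiation in $s=\log u$. For positive $\phi$ put $y=u\phi'/\phi-\frac12$, and put $V=\frac34u^2q-\frac14$. Then
\[
\tfrac43\phi''/\phi+q=\tfrac4{3u^2}(\dot y+y^2+V).
\]
It suffices to find $\tilde y$, bounded together with its first two derivatives, such that $\dot{\tilde y}+\tilde y^2+V\le-e^{-s/2}$ for large $s$.

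By assumption, $\dot y=-y^2-V$ has a solution on a half-line. This forces $\lim V\le0$, since otherwise $y$ reaches $-\infty$ in finite time. If $\lim V<0$, take $\tilde y=0$.

Suppose $V\to0$ and fix $c>0$. For large $s$, $|y|\ge c$ implies $\dot y\le-y^2/2$. So $y\le-c$ would lead to blow-up, and the region $y>c$ is left in finite time and never re-entered. Thus $y\to0$. Since $\dot V$ is bounded, so are $\dot y$ and $\ddot y$. For $\tilde y=y+e^{-s/4}$ and large $s$,
\[
\dot{\tilde y}+\tilde y^2+V=e^{-s/4}\big(-\tfrac14+2y+e^{-s/4}\big)\le-e^{-s/2}.\qedhere
\]
\end{proof}

To prove sufficiency in Theorem~\ref{thm:crit}, take this $\phi$ and set
\[
p_t=\tfrac12\phi^2h_t,\qquad\zeta_t=\ell_t+\beta+\tfrac43\phi''/\phi+u_t^{-11/4}.
\]
These weights are regular by~\eqref{eq:incr}. Lemma~\ref{lem:key}(d) gives $\pi H_s\le1$ for large $s$, so by~\eqref{eq:priv} a shift of $\Gamma=\Sigma/\pi$ is private. The same lemma and AM--GM give, for large $t$,
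\[
\pi\sqrt{\Gamma_{tt}}\le\ell_t+\tfrac43\phi''/\phi+O(u_t^{-11/4})\le\ell_t-q(u_t)-\tfrac12u_t^{-5/2}.
\]
The shift changes the right side by $O(1/t)$. The Cholesky factorization of Section~\ref{sec:proof} now shows that $q$ is achievable with lower-triangular factors.

\paragraph{From factorizations to a Hardy inequality.}
The converse rests on the following constraint.

\begin{lemma}\label{lem:hardy}
Let $q$ be achievable, with $q$ and $q'$ bounded. There are constants $C_2,u_*$ such that every Lipschitz $\psi$ with compact support in $(u_*,\infty)$ satisfies
\[
\int q\psi^2\,du\le\frac43\int\psi'^2\,du+C_2\int u^{-3}(\psi^2+\psi'^2)\,du.
\]
\end{lemma}

\begin{proof}
Use the weights $p_t=h_t/2$ and $\zeta_t=\ell_t$. They are regular with $\phi=1$, so $\mu=\lambda$ and $U_\pm=\theta$ do not depend on $t$. Write $\psi_t=\psi(u_t)$, and take $N$ beyond the support of this sequence.

\emph{Duality.} The matrix $\Theta=(WW^\top)^{1/2}W^{-\top}=A^{1/2}\Sigma^NM^{-\top}B^{-1/2}$ is orthogonal. Put
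\[
\Pi_{ts}=W_{ts}\Theta_{ts}=a_t(\Sigma^N_{t,s}-\Sigma^N_{t,s-1})\mathbf 1_{s\le t},\qquad\text{where }\Sigma^N_{t,t_0-1}=0.
\]
By~\eqref{eq:Sigma} and~\eqref{eq:H}, $\Pi$ has row sums $a_t\Sigma^N_{tt}$ and column sums $b_sH^N_{ss}$. Let $L,R$ achieve $q$, and let $R_s$ be column $s$ of $R$. Orthogonality of $\Theta$ gives
\begin{align*}
\frac12\sum_t\psi_t^2(a_t\Sigma^N_{tt}+b_tH^N_{tt})-\frac12\sum_{t,s}\Pi_{ts}(\psi_t-\psi_s)^2
&=\sum_{t,s}\Theta_{ts}\big\langle\sqrt{\pi a_t}\,\psi_tL_t,\sqrt{b_s/\pi}\,\psi_sR_s\big\rangle\\
&\le\frac1{2\pi}\sum_tp_t\psi_t^2\Big(\frac{(\ell_t-q(u_t))^2}{\ell_t}+\ell_t\Big).
\end{align*}
By Lemma~\ref{lem:key}(d), both $a_t\Sigma_{tt}$ and $b_tH_t$ equal $p_t(\ell_t+O(u_t^{-3}))/\pi$. Hence
\begin{equation}\label{eq:dual}
\sum_th_t\psi_t^2\big(q(u_t)-O(u_t^{-3})\big)\le\limsup_{N\to\infty}\ \pi\sum_{t,s}\Pi_{ts}(\psi_t-\psi_s)^2.
\end{equation}

\emph{Expanding the right side.} Let $\gamma_i=1-b_i/Z_i\in[0,1)$ and $\gamma_{[i,t]}=\gamma_i\cdots\gamma_t$, with empty products equal to $1$. Column $t$ of $G_\lambda^N$ minimizes $\mathcal E_\lambda$ given its entry at $t$. The elimination behind~\eqref{eq:schur} therefore gives $G_\lambda^N(t,i-1)=\gamma_{[i,t]}G_\lambda^N(t,t)$ for $i\le t$.

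Let $\partial_i=\psi_i-\psi_{i-1}$, and let $i_0$ be the first index with $u_{i_0}>u_*$. Expand $(\psi_t-\psi_s)^2=\sum_{s<i,j\le t}\partial_i\partial_j$ and sum over $s$. Then apply $2\partial_i\partial_j\le\partial_i^2h_j/h_i+\partial_j^2h_i/h_j$. This gives
\begin{align}
\pi\sum_{t,s}\Pi_{ts}(\psi_t-\psi_s)^2&=\int_0^\infty\sum_{t\le N}2a_tG^N_\lambda(t,t)\sum_{i,j\le t}\partial_i\partial_j\,\gamma_{[\min(i,j),t]}\,d\lambda\notag\\
&\le\sum_j\frac{\partial_j^2}{h_j}\int_0^\infty\sum_{t=j}^N2a_tG^N_\lambda(t,t)\sum_{i=i_0}^th_i\,\gamma_{[\min(i,j),t]}\,d\lambda.\label{eq:expand}
\end{align}

\emph{Bounding the products.} In both cases of Lemma~\ref{lem:key}(c), part (b) yields
\[
Q_t+1/P_t\ge(1-O(u_t^{-3}))\,2\cosh\theta,\qquad\nu_t+1/P_t\ge(1-O(u_t^{-3}))\,e^\theta.
\]
The second case uses $F+1/F\ge2$ and $\nu_t+1/F=F\ge1$. Since $1/\cosh\theta=\lambda T$, the first inequality and~\eqref{eq:diag} give
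\begin{equation}\label{eq:Gup}
2a_tG_\lambda(t,t)\le\tfrac12h_tT(1+O(u_t^{-3})).
\end{equation}
Put $\kappa=\lambda e^\theta/2=(1+\sqrt{1+\lambda^2})/2\ge1$. By~\eqref{eq:rec}, $(1-\gamma_t)/\gamma_t=\nu_tr_t(\nu_{t-1}+1/P_{t-1})$. So the second inequality gives, for a constant $C_3$,
\begin{equation}\label{eq:odds}
\kappa h_t\gamma_t\le(1+C_3u_t^{-3})(1-\gamma_t),\qquad\text{and in particular }1-\gamma_t\ge h_t/3.
\end{equation}

Define $S_j=\sum_{t\ge j}h_t\gamma_{[j,t]}$ and $S'_j=\sum_{i=i_0}^jh_i\gamma_{[i,j]}$. Inserting~\eqref{eq:odds} makes the first sum telescope, so $\kappa S_j\le1+C_3u_j^{-3}$. For the second, $S_j'=\gamma_j(S'_{j-1}+h_j)$, and induction gives $\kappa S'_j\le1+2C_3u_j^{-3}$. The inductive step needs only $2(u_{j-1}^{-3}-u_j^{-3})\le(1-\gamma_j)u_j^{-3}$, which holds when $u_*$ is large. As $h_i$ decreases, $\sum_{i\ge j}h_i\gamma_{[j,i-1]}\le h_j+S_j$. Therefore
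\[
\sum_{t\ge j}h_t\sum_{i=i_0}^th_i\gamma_{[\min(i,j),t]}=S_jS'_{j-1}+\sum_{i\ge j}h_i\gamma_{[j,i-1]}S_i\le(1+O(u_j^{-3}))\Big(\frac2{\kappa^2}+\frac{h_j}\kappa\Big).
\]

\emph{Integration.} The substitution $\lambda=\sinh y$ gives $T\,d\lambda=dy$ and $\kappa=\cosh^2(y/2)$. Hence
\[
\int_0^\infty T\kappa^{-2}\,d\lambda=\frac43,\qquad\int_0^\infty T\kappa^{-1}\,d\lambda=2.
\]
By Lemma~\ref{lem:key}(b), $a_tG_\lambda^N(t,t)=O(h_tT)$ uniformly in $N$. Dominated convergence lets us take $N\to\infty$ in~\eqref{eq:expand} and apply~\eqref{eq:Gup}. The right side of~\eqref{eq:dual} is thus at most $\sum_j(\frac43+O(u_j^{-3}))\,\partial_j^2/h_j$.

Finally, $\partial_j^2/h_j\le\int_{u_{j-1}}^{u_j}\psi'^2$. Term $t$ on the left of~\eqref{eq:dual} differs from $\int_{u_{t-1}}^{u_t}q\psi^2$ by $O(h_t+u_t^{-3})\int_{u_{t-1}}^{u_t}(\psi^2+\psi'^2)$. Since $h_t=O(u_t^{-3})$, the lemma follows.
\end{proof}

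We can now prove necessity in Theorem~\ref{thm:crit}. Let $q$ be achievable and put $\tilde q=q-u^{-5/2}$. Suppose that $\frac43\psi''+\tilde q\psi=0$ has no eventually positive solution. Then a nonzero solution has arbitrarily large zeros. Restrict it to the interval between two large zeros and extend it by $0$. Integration by parts gives
\[
\frac43\int\psi'^2=\int\tilde q\psi^2,\qquad\int u^{-3}\psi'^2=\int\big(\tfrac34u^{-3}\tilde q+6u^{-5}\big)\psi^2.
\]
Lemma~\ref{lem:hardy} then says that $\int u^{-5/2}\psi^2=O(\int u^{-3}\psi^2)$, which is false once the zeros are large enough.

So Lemma~\ref{lem:slack} applies to $\tilde q$. It yields a positive $\phi$ with $\frac43\phi''+q\phi\le0$ on a half-line. By Sturm's comparison theorem, a nonzero solution of~\eqref{eq:ode} has at most one zero there. This proves Theorem~\ref{thm:crit}. \qed

\paragraph{Iterated logarithms.}
Corollary~\ref{cor:euler} follows from the classical criteria of Kneser, Hartman and Hille~\cite{Har,Hil}. Euler's equation $\phi''+c\phi/(4u^2)=0$ has characteristic exponents $(1\pm\sqrt{1-c})/2$. It has an eventually positive solution exactly when $c\le1$. The substitution $\phi=\sqrt u\,g(\log u)$ turns $\phi''+(1+V(\log u))\phi/(4u^2)=0$ into $g''+Vg/4=0$. This reduces level $k$ to level $k-1$.

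By Theorem~\ref{thm:crit}, Lemma~\ref{lem:slack} and Sturm comparison, if a function $q$ in our class is achievable, then so is $q+u^{-5/2}$. The class therefore contains no best error curve.

\paragraph{Logarithmic time and memory.}
The time per round of Algorithm~\ref{alg} exceeds the amortized $O(\log t)$ of~\cite{JF} by a factor $(\log\log t)^{1+\alpha}$. To remove this factor, fix $\Delta$ to be a small constant in the proof of Lemma~\ref{lem:sampler}. The privacy argument is unchanged, and the only variance term affected is $(\varrho^2-1)\Sigma_{tt}$. After enlarging the target variance accordingly, we get a smooth unbounded mechanism with error $(1+O(e^{-\pi^2/\Delta})+o(1))\log(t)/\pi$. It uses $O(\log t)$ memory and worst-case time per round.

\section{Conclusion}

We have located the threshold between achievable and unachievable error for matrix mechanisms on unbounded streams. A smooth mechanism with nearly logarithmic memory comes within $O(\omega_t)$ of it.

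Our results are asymptotic. We have not estimated the shift $\tau$, which may be very large, and we claim no gain at practical stream lengths. The lower bound concerns matrix mechanisms, and it says that any bound beyond the threshold fails at infinitely many times. The factorizations that realize the finer terms of Corollary~\ref{cor:euler} come without an efficient sampler, because our passage between windows costs order $\omega_t$.

\begin{question}
Can every achievable $q$ in Theorem~\ref{thm:crit} be achieved by a mechanism with polylogarithmic memory and time per round?
\end{question}

\appendix
\section{Technical Details for Computing Sensitivity and Variance}\label{app}

We prove Lemma~\ref{lem:key}. Primes denote derivatives in $u$, and all estimates are uniform in $\lambda$.

\paragraph{The continuous approximation.}
From $\mu'=\beta\mu$ we get $\theta'=-\beta T$ and $T'=-\beta T(1-T^2)$. It follows that $\theta_2=-T(\theta_1'+\theta_1^2/2)$ and $\theta_2'=O(u^{-3})$. Insert $d=\pm\theta_1+\theta_2=O(T^2/u)$ into $\mu\sinh(\theta+d)=\cosh d+T^{-1}\sinh d$. The terms $\theta_1^2/2$ cancel, leaving
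\begin{equation}\label{eq:ric}
\mu\sinh U_\pm=1\pm\beta T-\theta_1'+O(u^{-3})=1\mp U_\pm'+O(u^{-3}).
\end{equation}
We will also use
\[
U_\pm'=O(1/u),\qquad w_\pm\asymp e^{-\theta}\asymp\mu T\asymp\min(1,\mu),\qquad1-w_\pm^2=O(T),\qquad\nu_t=\mu\eta_t/2.
\]

\paragraph{Part (a).}
Write $w_t=w_+(u_t)$ and $\hat P_t-\nu_t=w_t-J_t$, where $J=w+\nu/2-\sqrt{w^2+\nu^2/4}$. We have $0\le J\le\min(w,\nu/2)$. Moreover, $J$ is increasing in both variables and homogeneous of degree one. Both $w_t$ and $\nu_t$ change by a factor $1+O(1/t)$ per step, so $J_t$ does too. Thus $r_tJ_t-J_{t-1}=O(\min(1,\nu_t)/t)$.

Since $\hat P(\hat P-\nu)=w^2$ and $\nu(1-w^2)=O(\eta)$, at each time
\[
\frac1{\nu+1/\hat P}=\hat P-\nu+\frac{\nu(1-w^2)}{1+\nu\hat P}=w-J+\nu(1-w^2)+O(\eta\min(1,\nu)).
\]
Consequently
\begin{equation}\label{eq:res}
r_t(\hat P_t-\nu_t)-\frac1{\nu_{t-1}+1/\hat P_{t-1}}=r_tw_t-w_{t-1}-\nu_{t-1}(1-w_{t-1}^2)+O\Big(\frac{\min(1,\nu_t)}t\Big).
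\end{equation}
The derivatives $\theta''$ and $\theta_1''$ are bounded and $\theta_2'=O(u^{-3})$. So $U_+'$ varies by $O(u_t^{-3})$ over one step. By regularity, with functions evaluated at $u_{t-1}$,
\begin{align*}
r_tw_t-w_{t-1}&=\eta_tw_{t-1}\big(1-U_+'+O(u_t^{-3})\big),\\
\nu_{t-1}(1-w_{t-1}^2)&=\eta_{t-1}w_{t-1}\,\mu\sinh U_+.
\end{align*}
The first line uses $(h_t-\eta_t)U_+'=O(\eta_tu_t^{-3})$. By~\eqref{eq:ric}, the two lines differ by $O(\eta_tw_tu_t^{-3})=O(\nu_tTu_t^{-3})$. Also
\[
\frac{\min(1,\nu_t)}t\le\frac{\nu_t\min(1,\nu_t^{-1/2})}t=O\Big(\frac{\nu_tT^{1/2}}{t\sqrt{\eta_t}}\Big)=O(\nu_tE_t).
\]
So~\eqref{eq:res} is $O(\nu_tE_t)$, which is the claim for $\hat P$. For $\hat Q$, replace $t-1$, $r_t$ and $U_+$ by $t+1$, $r_{t+1}$ and $U_-$. The step is reversed, so $1-U_+'$ becomes $1+U_-'$, and the lower signs in~\eqref{eq:ric} apply.

\paragraph{Part (b).}
The map $\Psi(P)=r_t^{-1}/(\nu_{t-1}+1/P)$ is increasing and concave, and it vanishes at $0$. Hence $|\Psi(P)/\Psi(\hat P)-1|\le|P/\hat P-1|$. Let $\tilde\nu_t=\nu_t(1+O(E_t))$ be the modified leading term from (a). Put $\kappa_t=\tilde\nu_t/\hat P_t$ and $e_t=|P_t/\hat P_t-1|$. For a constant $C_4$,
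\[
e_t\le(1-\kappa_t)e_{t-1}+C_4\kappa_tE_t.
\]
Since $\hat P_t\le\nu_t+w_t=O(\mu)$, we have $ch_t\le\kappa_t\le1$ for a constant $c>0$. Also $E_{t\pm1}/E_t=1+O(h_t/u_t)$, which is at most $1+\kappa_t/2$ for all $t$ beyond some fixed $t_*$. Therefore
\[
\frac{e_t}{E_t}\le\Big(1-\frac{\kappa_t}2\Big)\frac{e_{t-1}}{E_{t-1}}+C_4\kappa_t,\qquad\text{and so}\qquad\frac{e_t}{E_t}\le\max\Big(2C_4,\frac{e_{t_*}}{E_{t_*}}\Big).
\]
It remains to bound the last ratio uniformly in $\lambda$. At time $t_*$ we have $P/\hat P\le P/\nu\le\sum_{s\le t_*}b_s/b_{t_*}$. For $\lambda\ge1$, both $P/\nu$ and $\hat P/\nu$ are $1+O(\lambda^{-2})$. So $e_{t_*}=O(\min(1,\lambda^{-2}))=O(E_{t_*})$.

For $Q$, run the corresponding recursion backward from a finite $N$. There $Q_N=\nu_N\le\hat Q_N$, so $e_N\le1$. Induction gives $e_t\le2C_4E_t+\prod_{t\le s<N}(1-ch_s)$. The product tends to $0$ as $N\to\infty$, because $\sum_sh_s=\infty$.

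Finally, $Q_t\ge\nu_t$ for every truncation $N$, so
\[
\lambda G^N_\lambda(t,t)/\zeta_t\le\min(P_t,1/\nu_t)=O(\min(w_t+\nu_t,1/\nu_t))=O(\min(1,\mu))=O(\mu T).
\]
In the same way, $(P_t+1/Q_t)^{-1}=O(\mu T)$.

\paragraph{Part (c).}
We drop the index $t$. If $\nu\le\sqrt\eta$, then $\nu/w_\pm=O(\eta/T)=O(\eta+\nu)=O(\sqrt\eta)$. Otherwise $\mu>2/\sqrt\eta$, so $\theta$ and $U_\pm$ are $O(\sqrt\eta)$. Both claims now follow from the definitions of $\hat P$ and $\hat Q$.

\paragraph{Part (d).}
By~\eqref{eq:diag},
\[
\frac{\pi\Sigma_{tt}}{\zeta_t}=\int_0^\infty\frac2{Q+1/P}\,\frac{d\mu}\mu.
\]
By (b), replacing $P,Q$ with $\hat P,\hat Q$ changes the integral by $O(u^{-3}\int T^{3/2}d\mu)=O(u^{-3})$. The further replacements in (c) change it by a relative $O(\sqrt\eta)$. This is negligible, as the integral turns out to be $O(\log(1/\eta))$.

The range $\nu>\sqrt\eta$ contributes
\[
\int_{\sqrt\eta}^\infty\frac{2\,d\nu}{\nu\sqrt{4+\nu^2}}=\arsinh(2/\sqrt\eta).
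\]
On the remaining range $\mu\le2/\sqrt\eta$, the integrand with respect to $d\mu$ is
\begin{align*}
\frac2{\mu(w_-+1/w_+)}=\frac{e^{-\theta_1}}{\mu\cosh(\theta+\theta_2)}
&=T\Big(1-\theta_1+\tfrac12\theta_1^2-T\theta_2+O(T^2u^{-3})\Big)\\
&=T-\beta T^3+\big(\beta'-\tfrac32\beta^2\big)T^5+\tfrac52\beta^2T^7+O(T^3u^{-3}).
\end{align*}
The first term also integrates to $\arsinh(2/\sqrt\eta)$. The other integrals may be extended to infinity at a cost of $O(\eta)$. The integrals of $T^3$, $T^5$ and $T^7$ over $(0,\infty)$ are $1$, $\frac23$ and $\frac8{15}$. Since $2\arsinh(2/\sqrt\eta)=\log(16/\eta)+O(\eta)$, we obtain
\[
\frac{\pi\Sigma_{tt}}{\zeta_t}=\log\frac{16}\eta-\beta+\frac23\beta'+\frac13\beta^2+O(u^{-3}).
\]
This is the first formula, because $\frac23\beta'+\frac13\beta^2=\frac43\phi''/\phi$. The integral for $\pi\zeta_tH_t$ has $P$ and $Q$ exchanged. This changes only the sign of $\theta_1$, and hence only the sign of the term $\beta$. \qed

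\end{document}
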